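# Truthful Contextual Bandit Auctions with Multi-Parameter Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pay-per-click auction, a platform must learn click-through rates while eliciting the advertisers' private values. When each advertiser has one private parameter, randomized truthful mechanisms achieve $\sqrt T$ welfare regret, as shown by Babaioff, Kleinberg and Slivkins (EC'10). In practice, the value of a click depends on the user, so an advertiser has several private parameters.

We determine the optimal regret for such advertisers under adversarial contexts. With $n$ ads and $T$ rounds, it is $\tilde\Theta(n^{1/3}T^{2/3})$ as soon as one advertiser has two parameters. The lower bound allows randomization, arbitrary payments, and truthfulness in expectation over clicks. It also extends to mechanisms in which a lie may gain up to $\varepsilon$. For types of sufficiently high dimension, we show that their optimal regret is $\tilde\Theta(\sqrt{nT}+\min\{n^{1/3}T^{2/3},nT/\varepsilon\})$. The proofs show that a truthful mechanism cannot benefit from samples that a bidder could have prevented it from collecting.

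## 1 Introduction

**Truthful bandit auctions.** A platform shows one of $n$ ads in each of $T$ rounds. Every ad has an unknown click-through rate (CTR) and an owner who privately values its clicks. The platform wants to maximize welfare while making honest bidding optimal.

Without incentives, the optimal regret is $\Theta(\sqrt{nT})$. Deterministic mechanisms that are truthful for every click realization suffer regret of order $T^{2/3}$ [Babaioff et al., 2014; Devanur and Kakade, 2009]. Randomization removes this obstacle: Babaioff et al. [2015] obtain $\tilde O(\sqrt{nT})$ regret. Their result assumes that each advertiser's private information is a single number.

**Context-dependent values.** Consider an airline that values clicks from business and leisure travelers differently. The platform observes the probability that the current user travels on business. The airline's value for a click is then a known mixture of two private numbers.

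Once those numbers are reported, learning is no harder than before, since there are still only $n$ unknown CTRs. Incentives, however, now require cyclic monotonicity in place of monotonicity. Babaioff et al. [2013] showed that payment computation is no obstacle for multi-parameter bidders, but left open how much welfare a truthful allocation rule can achieve. We answer this question for adversarial contexts.

### 1.1 Our Results

Each advertiser bids once, reporting a $k$-dimensional type. A mechanism is *$\varepsilon$-truthful* if no lie increases an advertiser's total expected utility by more than $\varepsilon$. Let $\mathcal R_k(\varepsilon)$ be the optimal worst-case welfare regret among such mechanisms. Throughout, $T\ge n\ge2$, constants are universal, and tildes hide powers of $\log T$.

**Theorem 1.** *For every $k\ge2$ and $\varepsilon\ge0$,*
$$\mathcal R_k(\varepsilon)=\Omega\left(\Big(\frac{n^2T^2}{n\log T+\varepsilon\log^4T}\Big)^{1/3}\right).$$
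*Moreover, $\mathcal R_k(0)=\tilde\Theta(n^{1/3}T^{2/3})$ for every $k\ge2$, whereas $\mathcal R_1(0)=O(n\sqrt{T\log T})$.*

A second parameter thus raises the optimal exponent from $1/2$ to $2/3$, even with two ads. Further parameters do not raise it again. In the hard instance, one advertiser's value changes linearly over time, and the only uncertainty about the contexts is when the campaign ends.

Our second theorem gives the whole trade-off between regret and incentives when the dimension is large.

**Theorem 2.** *For every $k\ge1$ and $\varepsilon\ge0$,*
$$\mathcal R_k(\varepsilon)=\Omega\left(\min\Big\{n^{1/3}T^{2/3},\ \sqrt{knT},\ \frac{nT}{\varepsilon\log^3T}\Big\}\right).$$
*If $k\ge(T/n)^{1/3}$, then*
$$\mathcal R_k(\varepsilon)=\tilde\Theta\left(\sqrt{nT}+\min\Big\{n^{1/3}T^{2/3},\ \frac{nT}{\varepsilon}\Big\}\right).$$

The upper bound in Theorem 2 holds in every dimension. Together with Theorem 1, it shows that for every $k\ge2$, regret $\tilde O(\sqrt{nT})$ is attainable exactly when $\varepsilon=\tilde\Omega(\sqrt{nT})$. For small $k\ge2$ and $n\ll\varepsilon\ll\sqrt{nT}$, our upper and lower bounds do not match.

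### 1.2 Our Techniques

**Blocking samples.** A campaign may end at any time, so every prefix of the allocation must be truthfully implementable. Comparing consecutive prefixes shows, roughly, that an advertiser's chance of winning a round depends on her bid only through her value in that round.

With two parameters, she can hold this value fixed while raising all her earlier values. A low-regret mechanism must then show her ad in most earlier rounds, and it learns little about her rivals. Since her current allocation is the same under both bids, it cannot benefit from the additional samples collected under the original bid.

**Transferring the exploration budget.** The raised values are only slightly higher in recent rounds, where the mechanism could still explore cheaply. We therefore use the same invariance a second time. Any such exploration must also occur under a constant bid, where its cost accumulates over the whole horizon. This leaves a mechanism of regret $R$ with only $O(R\log T)$ usable samples, which gives $R\gtrsim T\sqrt{n/(R\log T)}$.

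**Approximate path independence.** For $\varepsilon>0$, the invariance holds only after integrating over bids and summing over blocks of rounds. We bound the integration error in terms of regret. In high dimension, each block has its own coordinate and these error bounds telescope, which yields the sharp dependence on $\varepsilon$.

### 1.3 Related Work

Slivkins [2011] asked which bandit problems admit monotone allocation rules with optimal regret. Single-parameter mechanisms have since been studied with several slots [Gatti et al., 2015], contexts [Abhishek et al., 2020], and adversarial clicks [arXiv:2612.32604]. Xu et al. [2023] study contextual mechanisms based on epoch-greedy exploration. Chen et al. [2026] study welfare regret and incentives in contextual procurement.

The closest work is Babaioff et al. [2013], whose advertisers own several ads in a model without contexts. Their impossibility results concern truthfulness for every click realization, or a restricted family of maximal-in-distributional-range rules. For truthfulness in expectation over clicks, they give a rule that improves on random allocation. We use this last, weakest notion and place no restriction on the rule. Our lower bounds need contexts and do not apply to their model.

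Dughmi et al. [2017] obtain exact truthfulness from samples drawn before the allocation is made. Kandasamy et al. [2023] prove a $T^{2/3}$ lower bound for learning a VCG mechanism, caused by the need to estimate its prices. Our bounds concern welfare alone.

The link between truthfulness, convex utilities and path independence is classical [Rochet, 1987; Archer and Kleinberg, 2008]. Our testing lemma uses the change of measure of Auer et al. [2002]. The matching mechanisms adapt known ideas, credited in Section 6.

## 2 Preliminaries

There are $n$ agents, each with one ad. Ad $i$ has an unknown CTR $\mu_i\in[0,1]$. Agent $i$ has a type $v_i\in[0,1]^k$ and submits a bid $b_i\in[0,1]^k$ before the first round. In each round $t\in\{1,\dots,T\}$:

- A context $(\phi_{t,i})_{i\le n}$ is revealed. Each $\phi_{t,i}$ is either a probability vector in $\mathbb R^k$ or zero. Ad $i$ is *eligible* if $\phi_{t,i}\ne0$.
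- The mechanism shows at most one eligible ad.
- A shown ad $i$ is clicked independently with probability $\mu_i$, and the mechanism observes the outcome. A click is worth $\langle v_i,\phi_{t,i}\rangle$ to its owner.

The context sequence is fixed in advance but revealed online. At the end, the mechanism charges payments of either sign. It may be randomized; we require only measurability and finite expected payments. Utility is total value minus payment.

The mechanism is *$\varepsilon$-truthful* if, for all contexts, CTRs and bids of the other agents, bidding $v_i$ maximizes agent $i$'s expected utility up to an additive $\varepsilon$. The expectation is over both clicks and internal randomness. It is *truthful* if $\varepsilon=0$.

Let $x_{t,i}$ be the probability of showing ad $i$ in round $t$ under honest bids. The regret is
$$\sum_t\Big(\max_i\langle v_i,\phi_{t,i}\rangle\mu_i-\sum_i\langle v_i,\phi_{t,i}\rangle\mu_ix_{t,i}\Big).$$
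Each round contributes a nonnegative amount. The worst case is taken over types, CTRs and contexts. The model contains Bernoulli bandits, so every mechanism has worst-case regret $\Omega(\sqrt{nT})$ [Auer et al., 2002]. We write $L=\lceil\log_2T\rceil+1$.

## 3 Lower-Bound Framework and Analysis Overview

Fix an $\varepsilon$-truthful mechanism, and let $R$ be the larger of its worst-case regret and $\sqrt{nT}$. By the classical lower bound, it suffices to bound $R$ from below. Set
$$\Delta=\frac{100R}{T},\qquad p=\tfrac12+\Delta,\qquad q=\tfrac12+2\Delta,\qquad N^*=\frac{n-1}{480\Delta^2}.$$
Then $N^*=\Theta(nT^2/R^2)$ and $N^*\le T$. We assume $\Delta\le1/12$, since otherwise $R=\Omega(T)$ and both lower bounds hold.

**Environments.** Agent $n$, the *probe*, has CTR $1$. The other agents, the *rivals*, bid the all-ones vector. In environment $0$, every rival has CTR $1/2$. In environment $j\in\{1,\dots,n-1\}$, the CTR of rival $j$ is raised to $1/2+3\Delta$.

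Fix a context sequence in which all ads are always eligible. We describe a bid of the probe by the values $w=(w_t)_{t\le T}$ that it induces, and write $\bar u$ for the constant sequence $u$. Let $d_t(w)$ be the probability that the probe is *not* shown in round $t$. Dependence on the environment is implicit.

**Potentials.** Truthfulness provides a potential function for every prefix.

**Lemma 1.** *In each environment and for each $\tau\le T$, there is a real function $\rho_\tau$ of the probe's bid such that:*

*(a) $\rho_\tau(w)$ depends only on $w_1,\dots,w_\tau$.*

*(b) If $w'_t\ge w_t$ for all $t\le\tau$, then $0\le\rho_\tau(w)-\rho_\tau(w')\le\sum_{t\le\tau}(w'_t-w_t)$.*

*(c) For all bids $w,w'$,*
$$\rho_\tau(w')\ge\rho_\tau(w)-\sum_{t\le\tau}(w'_t-w_t)d_t(w)-\varepsilon.$$

A segment of bids $w+\lambda h$, $\lambda\in[0,1]$, is *increasing up to $\tau$* if $h_t\ge0$ for all $t\le\tau$. Its *rate* is
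$$g(\lambda)=\sum_{t\le\tau}h_t\,d_t(w+\lambda h).$$

**Lemma 2.** *Suppose such a segment satisfies $\lambda g(\lambda)\le A$ for all $\lambda$, where $A\ge1$. For every $\eta\in(0,1]$,*
$$\Big|\rho_\tau(w)-\rho_\tau(w+h)-\int_0^1g(\lambda)\,d\lambda\Big|\le L\Big(2\eta A+\frac{3\varepsilon}{\eta}\Big).$$

The regret bound controls both allocations and rates.

**Lemma 3.** *The following hold.*

*(a) In environment $0$, $\sum_{t\le\tau}(w_t-\frac12)d_t(w)\le R$ for all $w$ and $\tau$.*

*(b) In environment $j\ge1$, $\sum_t(1-d_t(\bar u))\le R/\Delta$ for all $u\le q$.*

*(c) In every environment, a segment that is increasing up to $\tau$ and has $w_t\ge p$ for $t\le\tau$ satisfies $\lambda g(\lambda)\le201R$.*

**Tests.** Given an integer $1\le H\le T$, let $C=\lfloor T/H\rfloor$ and $T'=CH\ge T/2$. Block $J\in\{1,\dots,C\}$ consists of rounds $(J-1)H+1,\dots,JH$. Let $D_J(w)$ be the sum of $d_t(w)$ over this block.

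A *test* draws a block $J$ and a probe bid from a distribution that does not depend on the environment. It then runs the mechanism through round $JH$. Let $F$ be the fraction of block $J$ in which the probe is not shown, and let $N$ be the total number of rival impressions in the run.

**Lemma 4.** *If a test has $\mathbb E_0F\le0.1$ and $\mathbb E_jF\ge0.9$ for every $j\ge1$, then $\mathbb E_0N\ge N^*$.*

These lemmas are proved in Appendix A. Each lower bound shows that, if $R$ and $\varepsilon$ are too small, some test violates Lemma 4.

## 4 Lower Bound for Two Parameters

Give the probe the contexts $\phi_{t,n}=(1-t/T,\,t/T)$. If $k>2$, set all further coordinates of her contexts and bids to zero. Her bids induce the affine functions from $[0,T]$ to $[0,1]$. For a slope $0<\beta\le1/8$, define the *tilted bids*
$$w^{J,u}_t=u+\beta\,\frac{JH-t}{T}.$$
These are valid for $p\le u\le q+\beta$, because $p-\beta\ge0$ and $q+2\beta\le1$.

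The bid $w^{J,u}$ nearly agrees with $\bar u$ on block $J$ and exceeds it in earlier rounds. The next lemma says that the mechanism treats the two bids almost identically on that block.

**Lemma 5.** *In every environment, for $p\le u_0\le u_1\le q+\beta$ and $\eta\in(0,1]$,*
$$\Big|\sum_{J=1}^C\int_{u_0}^{u_1}\big(D_J(w^{J,u})-D_J(\bar u)\big)du\Big|\le8CL\Big(402\eta R+\frac{3\varepsilon}\eta\Big)+\frac{\beta(H-1)}2.$$

*Proof sketch.* Integrate around a rectangle of bids whose coordinates are level and slope. The integral nearly vanishes for every prefix. Subtracting the prefixes that end just before and just after block $J$ isolates that block, on which a change of slope barely affects values. ∎

Appendix B proves the lemma and applies it twice. On $[p,q]$, it shows that tilted bids distinguish the environments. On $[p,q+\beta]$, it shows that they generate only $O(RL/\beta)$ rival impressions on average.

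## 5 Lower Bound for Many Parameters

Suppose $C\le k$, and give the probe the unit vector $e_J$ as her context in block $J$. Rounds after $T'$ use $e_C$, and unused bid coordinates are zero. She can now bid separately for each block. Define
$$z^{J,u,y}=(\underbrace{1,\dots,1}_{J-1},u,y,\dots,y),\qquad f_J(u)=\rho_{JH}(z^{J,u,y}).$$
By Lemma 1(a), $f_J$ does not depend on $y$. It describes block $J$ when the probe bids the maximum in all earlier blocks.

**Lemma 6.** *Suppose $C\le R$ and $CL^3\varepsilon\le10^{-6}R$. In every environment,*
$$\Big|\rho_{T'}(\bar p)-\rho_{T'}(\bar q)-\sum_{J=1}^C\big(f_J(p)-f_J(q)\big)\Big|\le\frac R2.$$

*Proof sketch.* Starting from either constant bid, raise the coordinates to $1$ in chronological order. The error of each step is controlled by the decrease in potential during that step. These decreases sum to $O(RL)$, regardless of the number of blocks. ∎

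Appendix C gives the full proof and derives the lower bound in Theorem 2.

## 6 Mechanisms

Let $\Lambda=\ln(2nT)$. Each mechanism records some of its observations. We write $n_i$ for the number recorded for ad $i$, and $\hat\mu_i$ for their mean. Ties are broken by index, and rounds with no eligible ad are skipped.

**Separate exploration.** This is the approach of Babaioff et al. [2014] and Devanur and Kakade [2009]. Set $s=\lceil(T/n)^{2/3}(\ln2n)^{1/3}\rceil$. In each round:

1. If some eligible ad has $n_i<s$, show the first such ad for free and record the outcome.
2. Otherwise, show the eligible ad maximizing $\langle b_i,\phi_{t,i}\rangle\hat\mu_i$ and record nothing. Charge, per click, the infimum value with which it would have won.

**Optimistic soft maximum.** This combines entropy-regularized Groves transfers [Groves, 1973; Huang and Kannan, 2012] with the fast rate of optimism for regularized objectives [Zhao et al., 2025]. Fix $\gamma>0$. In each round:

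1. Set $U_i=\min\{1,\hat\mu_i+\sqrt{\Lambda/n_i}\}$, with $U_i=1$ if $n_i=0$.
2. Show an eligible ad drawn from $\pi_t(i)\propto\exp(\gamma\langle b_i,\phi_{t,i}\rangle U_i)$, and record the outcome.
3. Pay each agent the other agents' reported value of the outcome, plus $\mathrm{Ent}(\pi_t)/\gamma$, where $\mathrm{Ent}$ is Shannon entropy.

This mechanism subsidizes the agents, which our model and lower bounds allow.

**One parameter.** For $k=1$, we adapt the designated rounds of Babaioff et al. [2015] to changing eligibility. Each ad has an interval $[\mathrm{LCB}_i,\mathrm{UCB}_i]$, initially $[0,1]$. In each round:

1. Let the *leader* $\ell$ be the eligible ad maximizing $b_\ell\mathrm{LCB}_\ell$. Designate a uniformly random ad $j\in\{1,\dots,n\}$.
2. If $j$ is eligible and $b_j\mathrm{UCB}_j\ge b_\ell\mathrm{LCB}_\ell$, show $j$ and record the outcome. Replace its endpoints by $\hat\mu_j\pm\sqrt{\Lambda/n_j}$, each clipped to its old interval.
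3. Otherwise, show the leader and record nothing.

Payments come from the transformation of Babaioff et al. [2015], stated in Appendix D.

**Lemma 7.** *The following hold.*

*(a) Separate exploration is truthful, with regret $O((nT^2\log n)^{1/3})$.*

*(b) Optimistic soft maximum is $\varepsilon_\gamma$-truthful, with regret at most $T\ln(n)/\gamma+\varepsilon_\gamma$, where $\varepsilon_\gamma=2\gamma\Lambda n(2+\ln T)+2$.*

*(c) The one-parameter mechanism is truthful, with regret $O(\sqrt{n\,n^*T\log T})$, where $n^*$ is the number of ads that are the best eligible ad in some round.*

If all ads stay eligible until the campaign ends, as in our lower bounds, then $n^*=1$.

Parts (a) and (c) give the upper bounds in Theorem 1. For Theorem 2, part (a) suffices when $\varepsilon<4$. Otherwise, choose $\gamma$ so that $\varepsilon_\gamma=\min\{\varepsilon,2\sqrt{nT}\}$. Part (b) then gives regret $\tilde O(\sqrt{nT}+nT/\varepsilon)$, and we use the better of the two mechanisms.

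## 7 Conclusions

Under adversarial contexts, two private parameters make bid-independent exploration optimal up to logarithmic factors, even among randomized mechanisms with unrestricted payments. Recovering the usual bandit rate requires tolerating a gain from lying of the same order as the regret.

The precise trade-off for constant dimension and intermediate $\varepsilon$ remains open. It would also be useful to know how much advance information about the contexts restores $\sqrt T$ regret, since our argument uses only uncertainty about when they end.

## A Proofs from Section 3

**Proof of Lemma 1.** Replace all contexts after round $\tau$ by zero. The mechanism is online, so this does not change $d_t$ for $t\le\tau$. Let $P_\tau(z)$ be the probe's expected payment on the truncated sequence when she bids $z$, and define
$$\rho_\tau(w)=\sup_z\Big(-\sum_{t\le\tau}w_td_t(z)-P_\tau(z)\Big).$$
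The expression in parentheses is the utility of type $w$ when bidding $z$, minus $\sum_{t\le\tau}w_t$. By $\varepsilon$-truthfulness, the supremum is finite and $z=w$ attains it up to $\varepsilon$.

Part (a) is immediate, and (b) follows from $0\le d_t\le1$. For (c), take $z=w$ in the definition of $\rho_\tau(w')$. ∎

**Proof of Lemma 2.** Let $f(\lambda)=\rho_\tau(w+\lambda h)$. Then $f$ is nonincreasing and $0\le g\le T$. Applying Lemma 1(c) in both directions gives
$$\delta g(\lambda+\delta)-\varepsilon\le f(\lambda)-f(\lambda+\delta)\le\delta g(\lambda)+\varepsilon.\tag{1}$$

Consider an interval $[a,a']$ on which $g\le G$, where $G(a'-a)\le A$. Put $\delta=\eta(a'-a)$, so that $G\delta\le\eta A$, and let
$$Q=\frac1\delta\int_a^{a'-\delta}\big(f(\lambda)-f(\lambda+\delta)\big)d\lambda=\frac1\delta\int_a^{a+\delta}f-\frac1\delta\int_{a'-\delta}^{a'}f.$$
The first expression and (1) give
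$$\int_a^{a'}g-\eta A-\frac\varepsilon\eta\le Q\le\int_a^{a'}g+\frac\varepsilon\eta.$$
On each of the two end intervals, $f$ decreases by at most $\eta A+\varepsilon$. The second expression therefore gives
$$f(a)-f(a')-2(\eta A+\varepsilon)\le Q\le f(a)-f(a').$$
Hence $|f(a)-f(a')-\int_a^{a'}g|\le2\eta A+3\varepsilon/\eta$.

Apply this to $[0,2^{1-L}]$ with $G=T$, and to $[2^{-i},2^{1-i}]$ with $G=2^iA$ for $i=1,\dots,L-1$. Summing the $L$ bounds proves the lemma. ∎

**Proof of Lemma 3.** Let $\theta$ be the largest rival CTR. The expected welfare in round $t$ is at most $w_t(1-d_t)+\theta d_t$, and the optimum is $\max\{w_t,\theta\}$. The regret of the round is thus at least both $(w_t-\theta)d_t$ and $(\theta-w_t)(1-d_t)$. These bounds give (a) and (b).

In (c), we have $w_t+\lambda h_t-\theta\ge\lambda h_t-2\Delta$ for $t\le\tau$. The first bound gives $\lambda g(\lambda)\le R+2\Delta T=201R$. ∎

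**Proof of Lemma 4.** Let $N_0=10\,\mathbb E_0N$ and $\mathcal E=\{F\le1/2,\ N\le N_0\}$. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge0.7$, and $\mathbb P_j(\mathcal E)\le0.2$ for $j\ge1$.

Halt the test just before any impression that would make the number of rival impressions exceed $N_0$. The halted run determines whether $\mathcal E$ occurs. Let $\mathbb Q_j$ be its law in environment $j$, and let $M_j$ count its impressions of rival $j$. The chain rule for relative entropy, with $3\Delta\le1/4$, gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)=-\tfrac12\ln(1-36\Delta^2)\,\mathbb E_0M_j\le24\Delta^2\,\mathbb E_0M_j.$$
By Pinsker's inequality, the left side is at least $2(0.7-0.2)^2=1/2$. Summing over rivals and using $\sum_jM_j\le N_0$ gives $(n-1)/2\le240\Delta^2\,\mathbb E_0N$. ∎

## B Proofs from Section 4

**Proof of Lemma 5.** Fix $J$ and consider the bids
$$w_t=u+\beta'\,\frac{JH-t}{T},\qquad(u,\beta')\in[u_0,u_1]\times[0,\beta].$$
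Orient each side of this rectangle so that its varying coordinate increases. All four sides are increasing up to $JH$, and their values in rounds $t\le JH$ are at least $p$.

By Lemmas 2 and 3(c), for each $\tau\le JH$ the integral of the rate along a side differs from the decrease in $\rho_\tau$ by at most
$$E=L(402\eta R+3\varepsilon/\eta).$$
The integrals along the two routes from $(u_0,0)$ to $(u_1,\beta)$ therefore differ by at most $4E$. Subtract the case $\tau=(J-1)H$ from the case $\tau=JH$. The contributions of block $J$ to the two routes differ by at most $8E$.

The two sides on which $u$ varies contribute $\int_{u_0}^{u_1}D_J(\bar u)\,du$ and $\int_{u_0}^{u_1}D_J(w^{J,u})\,du$. Each remaining side contributes between $0$ and $\beta H(H-1)/(2T)$, and each route contains one such side. Thus
$$\Big|\int_{u_0}^{u_1}\big(D_J(w^{J,u})-D_J(\bar u)\big)du\Big|\le8E+\frac{\beta H(H-1)}{2T}.$$
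Sum over $J$ and use $CH\le T$. ∎

**Proof of the lower bound in Theorem 1.** Set $\beta=8RL/N^*$. If $\beta>1/8$, then $R^3=\Omega(nT^2/L)$ and we are done. Otherwise, set
$$H=\lceil R/\beta\rceil=\lceil N^*/(8L)\rceil\le T,$$
so that $C\le8LT/N^*$. If $C^2L^2\varepsilon>10^{-7}R$, then $R^3=\Omega(n^2T^2/(\varepsilon L^4))$ and we are again done.

Suppose instead that $C^2L^2\varepsilon\le10^{-7}R$. With $\eta=1/(2\cdot10^4CL)$, the error in Lemma 5 is at most
$$0.17R+4.8\cdot10^5C^2L^2\varepsilon+R/2\le R.$$
Consider the test that draws $J\in\{1,\dots,C\}$ and $u\in[p,q]$ independently and uniformly, and uses the bid $w^{J,u}$.

*The test distinguishes the environments.* We have
$$\mathbb EF=\frac1{T'\Delta}\sum_J\int_p^qD_J(w^{J,u})\,du,\qquad T'\Delta\ge50R.$$
By Lemma 3, the corresponding sum for constant bids is at most $R$ in environment $0$. In every other environment it is at least $T'\Delta-R$. Lemma 5 now gives $\mathbb E_0F\le0.04$ and $\mathbb E_jF\ge0.96$.

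*The test uses few samples.* Put $\sigma=\beta H/T$. Then $\sigma\le2R/T\le\Delta$ and $\beta/2\le C\sigma\le\beta$. For $I\le J$,
$$w^{J,u}=w^{I,\,u+(J-I)\sigma}.$$
Consequently, in environment $0$,
$$\mathbb E_0N\le\frac1{C\Delta}\sum_{I=1}^C\sum_{i=0}^{C-I}\int_{p+i\sigma}^{q+i\sigma}D_I(w^{I,u})\,du.$$
The intervals $[p+i\sigma,q+i\sigma]$ lie in $[p,q+\beta]$ and cover each point at most $2\Delta/\sigma$ times. Using Lemma 5 and then Lemma 3(a),
$$\begin{aligned}
\mathbb E_0N&\le\frac4\beta\sum_I\int_p^{q+\beta}D_I(w^{I,u})\,du\\
&\le\frac4\beta\Big(R+\int_p^{q+\beta}\frac{R}{u-1/2}\,du\Big)
\le\frac{4RL}\beta=\frac{N^*}2.
\end{aligned}$$
The last inequality uses $1+\ln(1/\Delta)\le L$. This contradicts Lemma 4. ∎

## C Proofs from Section 5

**Proof of Lemma 6.** Write $\rho=\rho_{T'}$ and fix $y\in\{p,q\}$.

First consider the segment from $\bar y$ to $\bar1$, partitioned as in the proof of Lemma 2. On the first interval, the potential decreases by at most $1$, by Lemma 1(b). On each later interval it decreases by at most $201R+\varepsilon$, by (1) and Lemma 3(c). Since $\varepsilon\le R$,
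$$\rho(\bar y)-\rho(\bar1)\le202RL.\tag{2}$$

Now move from $\bar y$ to $\bar1$ one coordinate at a time. Step $J$ goes from $z^{J,y,y}$ to $z^{J,1,y}$. Let $a_J$ be the decrease in $\rho$ during this step, and let $g_J$ be its rate. Within the first $T'$ rounds, the step changes values only in block $J$. Its rate is therefore the same for the prefixes $JH$ and $T'$.

By (1) and the monotonicity of $\rho$, we have $\lambda g_J(\lambda)\le a_J+\varepsilon$. Set $A_J=1+a_J+\varepsilon$. By (2) and the hypotheses,
$$\sum_JA_J\le C+202RL+C\varepsilon\le204RL.$$

Apply Lemma 2 to step $J$ for both prefixes. The two integrals coincide, so
$$|a_J-(f_J(y)-f_J(1))|\le2L(2\eta A_J+3\varepsilon/\eta).$$
Summing with $\eta=10^{-4}L^{-2}$ gives
$$\Big|\rho(\bar y)-\rho(\bar1)-\sum_J(f_J(y)-f_J(1))\Big|\le816\eta RL^2+\frac{6LC\varepsilon}\eta\le\frac R4.$$
Subtract the case $y=q$ from the case $y=p$. ∎

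**Proof of the lower bound in Theorem 2.** If $N^*\le8R$, then $R^3=\Omega(nT^2)$. Otherwise, set $H=\lfloor N^*/2\rfloor\ge N^*/4$. Then
$$C\le4T/N^*\le T/(2R)\le R.$$
If $C>k$, then $R^2=\Omega(knT)$. If $CL^3\varepsilon>10^{-6}R$, then $R=\Omega(nT/(\varepsilon L^3))$. In the remaining case Lemma 6 applies, and we derive a contradiction.

Let $r=(p+q)/2$. Consider the test that draws $J$ uniformly and uses the bid $z^{J,r,p}$. Write $D_J=D_J(z^{J,r,p})$. Split $[p,q]$ at $r$, and use Lemma 1(c) on one half and Lemma 1(b) on the other. This gives
$$\frac\Delta2D_J-\varepsilon\le f_J(p)-f_J(q)\le\frac\Delta2(H+D_J)+\varepsilon.\tag{3}$$

By Lemmas 1(c) and 3, the difference $\rho_{T'}(\bar p)-\rho_{T'}(\bar q)$ is at most $R+\varepsilon$ in environment $0$. In every other environment it is at least $\Delta T'-R-\varepsilon$. Combining these bounds with Lemma 6, (3) and $(C+1)\varepsilon\le R/2$ yields
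$$\frac\Delta2\sum_JD_J\le2R\quad\text{in environment }0,$$
$$\frac\Delta2\sum_J(H-D_J)\le2R\quad\text{in environment }j\ge1.$$
Since $\Delta T'/2\ge25R$, we obtain $\mathbb E_0F\le0.08$ and $\mathbb E_jF\ge0.92$.

The probe's value before block $J$ is $1$. By Lemma 3(a), those rounds contain at most $2R$ rival impressions in expectation in environment $0$. Hence $\mathbb E_0N\le2R+H<N^*$, contradicting Lemma 4. ∎

## D Analysis of the Mechanisms

Draw the recorded outcomes of each ad in advance, as an independent sequence of Bernoulli variables. Let $\mathcal G_t$ be the event that every mean computed before round $t$ is within $\sqrt{\Lambda/s}$ of its CTR, where $s$ is its sample size. This event is determined by the past. Hoeffding's inequality and a union bound give
$$\mathbb P(\mathcal G_t^c)\le2nTe^{-2\Lambda}\le1/T.$$

**Proof of Lemma 7(a).** The exploration rounds and the estimates do not depend on bids. In every other round, an agent faces a per-click threshold that does not depend on her own bid, and she pays this threshold if she wins. Honest bidding maximizes her utility in all these rounds simultaneously.

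There are at most $ns$ exploration rounds. Every other round has regret at most $2\max_i|\hat\mu_i-\mu_i|$, where each mean uses $s$ samples. The standard bound on the maximum of sub-Gaussian variables gives total regret at most
$$ns+2T\sqrt{\ln(2n)/(2s)}=O((nT^2\log n)^{1/3}).\qquad∎$$

**Proof of Lemma 7(b).** Fix a type profile and write $w_{t,i}=\langle v_i,\phi_{t,i}\rangle$. For a distribution $\pi$ over eligible ads, define
$$G_t(\pi)=\sum_i\pi(i)w_{t,i}\mu_i+\frac{\mathrm{Ent}(\pi)}\gamma.$$
Its maximum is $G_t^*=\gamma^{-1}\ln\sum_{i\text{ eligible}}e^{\gamma w_{t,i}\mu_i}$. Under honest bids, with $\xi_i=w_{t,i}(U_i-\mu_i)$,
$$G_t^*-G_t(\pi_t)=\frac1\gamma\ln\mathbb E_{i\sim\pi_t}e^{-\gamma\xi_i}+\mathbb E_{i\sim\pi_t}\xi_i.$$
This is always at most $2$.

On $\mathcal G_t$, we have $0\le\xi_i\le2\sqrt{\Lambda/\max\{n_i,1\}}$. The inequalities $\ln x\le x-1$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ then give
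$$G_t^*-G_t(\pi_t)\le2\gamma\Lambda\;\mathbb E_{i\sim\pi_t}\frac1{\max\{n_i,1\}}.$$
Every impression increments the count of the shown ad. Summing a harmonic series for each ad gives
$$\mathbb E\sum_t(G_t^*-G_t(\pi_t))\le\varepsilon_\gamma.\tag{4}$$

Now fix an agent and treat the other agents' bids as their types. Whatever she bids, her expected utility is $\mathbb E\sum_tG_t(\pi_t)\le\sum_tG_t^*$. By (4), honest bidding is within $\varepsilon_\gamma$ of this bound. The regret bound follows from (4), $G_t^*\ge\max_iw_{t,i}\mu_i$, and $\mathrm{Ent}(\pi_t)\le\ln n$. ∎

**Proof of Lemma 7(c).** We use the following result of Babaioff et al. [2015], also stated as Theorem 2.2 of Babaioff et al. [2013]. Suppose each agent's expected number of clicks is nondecreasing in her scalar bid. For any $\delta\in(0,1)$, there is a truthful mechanism that runs the allocation rule once on perturbed bids. These bids equal the submitted ones with probability at least $1-n\delta$, and the transformation does not depend on the environment.

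Taking $\delta=1/(nT)$ adds at most $1$ to the regret. It remains to analyze the allocation rule.

*Monotonicity.* Fix the designated ads and the sequences of recorded outcomes. Compare two runs in which agent $i$ bids $b_i$ and $b_i'>b_i$, using primes for the second run. Put $l_j=b_j\mathrm{LCB}_j$ and $u_j=b_j\mathrm{UCB}_j$. Call an ad $j\ne i$ *synchronized* if $n'_j=n_j$, and *dominated* if $\max\{u_j,u'_j\}<l'_i$. The intervals are nested, so a dominated ad stays dominated.

We claim that $n'_i\ge n_i$ at all times, and that every other ad is synchronized or dominated. This holds initially, and it implies $l'_i\ge l_i$. Only the designated ad can change its count, so there are two cases to check.

- An eligible, undominated ad $j\ne i$ is designated. It is synchronized, and $u_j=u'_j\ge l'_i$. In both runs, its upper bound is at least the lower bounds of $i$ and of all dominated ads. Its comparisons with the remaining ads are identical in the two runs. It is therefore recorded in both runs or in neither.
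- Ad $i$ is designated, $n_i'=n_i$, and it is recorded in the first run. Then $u'_i\ge u_i\ge l_j=l'_j$ for every eligible synchronized ad. Also, $u'_i\ge l'_i>l'_j$ for every dominated ad. It is therefore recorded in the second run.

This proves the claim, so $i$ has at least as many recorded impressions in the second run.

Suppose $i$ receives an unrecorded impression in the first run. It is then the leader, and the designated ad $j\ne i$ is ineligible or has $u_j<l_i$. By the claim, $i$ also leads in the second run, where $j$ is ineligible or has $u'_j<l'_i$. So $i$ receives this impression in the second run too. Expected clicks equal $\mu_i$ times expected impressions, which proves monotonicity.

*Regret.* Let $\omega_j=2\sqrt{\Lambda/\max\{n_j,1\}}$, and let $j_t^*$ be the best eligible ad in round $t$. On $\mathcal G_t$, every interval contains its CTR and has width at most $\omega_j$. Showing the leader then loses at most $\omega_{j_t^*}$, and recording ad $j$ loses at most $\omega_{j_t^*}+\omega_j$.

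The sum of $\omega_j$ over any $M$ recorded impressions of $j$ is at most $6\sqrt{\Lambda M}$. The terms $\omega_j$ therefore sum to at most $6\sqrt{\Lambda nT}$.

On $\mathcal G_t$, ad $j_t^*$ is recorded whenever it is designated, which happens with conditional probability $1/n$. Let $M_j$ count the rounds in which $j=j_t^*$ and $j$ is designated. Then $\sum_j\mathbb EM_j\le T/n$, and at most $n^*$ terms are nonzero. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\sum_t\omega_{j_t^*}\mathbf 1[\mathcal G_t]\le6n\sum_j\mathbb E\sqrt{\Lambda M_j}\le6\sqrt{\Lambda\,n\,n^*T}.$$
Rounds in which $\mathcal G_t$ fails contribute at most $1$ in expectation. ∎
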